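\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cU}{\mathcal{U}}

\title{Generating the signatures of a CNF formula from unions of clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signature of a CNF formula with $m$ clauses and $n$ variables is a vector in $\{0,1\}^m$ listing the values of the clauses under some truth assignment. B\'erczi, Boros, \v{C}epek, Elbassioni, Ku\v{c}era and Makino proved that the signatures can be generated in incremental polynomial time when the clauses have bounded size.

We give a short proof of this theorem that needs no bound on the size of the clauses: for every CNF, the first $t$ signatures can be generated in $O(mnt^2+nt^3)$ time. The proof combines a known counting identity with the observation that a consistent union of clauses is determined by two signatures.
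\end{abstract}

\section{Introduction}
\label{sec:intro}

Well-designed pattern trees \cite{LPPS} describe database queries in which some parts are optional. A case left open in the study of generating the answers to such queries \cite{KPS} led Kr\"oll to a question about propositional formulas \cite[Problem 4.7]{Dagstuhl}: can one efficiently list all the combinations of truth values that the clauses of a CNF can take?

Let $\Phi=C_1\wedge\dots\wedge C_m$ be a CNF in the variables $x_1,\dots,x_n$, where $m,n\geq 1$. We regard clauses as sets of literals. The \emph{dimension} of $\Phi$ is the size of its largest clause, and a \emph{$d$-CNF} is a CNF of dimension at most $d$. A \emph{signature} of $\Phi$ is the vector of the values of $C_1,\dots,C_m$ under a truth assignment. For example, $(x_1\vee x_2)\wedge(\bar x_1\vee\bar x_2)$ has the signatures $(0,1)$, $(1,0)$ and $(1,1)$. Throughout, $k$ is the number of signatures of $\Phi$.

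\begin{center}
\fbox{\begin{minipage}{0.55\textwidth}
\underline{\textsc{Generation of signatures}}

\smallskip
\textbf{Input:} A CNF $\Phi$.

\textbf{Output:} Every signature of $\Phi$, exactly once.
\end{minipage}}
\end{center}

An algorithm for this problem runs in \emph{total polynomial time} if it halts in time polynomial in $m$, $n$ and $k$. It runs in \emph{incremental polynomial time} if, in addition, its $t$-th output appears in time polynomial in $m$, $n$ and $t$.

\paragraph{Previous work}
B\'erczi et al.\ \cite[Theorem 4 and Corollary 5]{BBCEKM} answered Kr\"oll's question with an algorithm that is incrementally polynomial for every fixed dimension $d$. They state the bound $O(dm^2nk^{\binom d2})$ for its total time. The algorithm selects a maximal family of variable-disjoint clauses, tries all assignments to their variables, and recurses on the resulting $(d-1)$-CNFs until 2-SAT applies. One induction on $d$ solves the recurrence for the total time, and a second one bounds the gaps caused by repeated signatures. Later papers treat XOR formulas \cite{CDOV} and maximal signatures of Horn formulas \cite{DJM}; both quote the theorem for fixed dimension.

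The same problem occurs in network verification, in a different language. The assignments falsifying a clause form a subcube, and the signatures correspond to the \emph{atoms}, or nonempty Venn regions, of these subcubes. Boufkhad et al.\ \cite{BLMPV} compute the atoms of a set system by representing them as intersections and testing emptiness by counting. Their Theorem 1 yields total time $O(mnk^2)$ for every CNF. As a general set system may have exponentially more intersections than atoms, they insert the sets one by one, counting and pruning after each insertion. The final atoms appear only in the last round, so their algorithm, as given, is not incrementally polynomial. Deciding satisfiability by counting falsifying assignments is an older idea, see Iwama \cite{Iwama}.

\paragraph{Our results}
We prove that the first $t$ signatures of an arbitrary CNF can be generated in $O(mnt^2+nt^3)$ time. The key observation is that an intersection of the subcubes is determined by the signatures at two of its opposite corners. We can therefore list all the intersections, paying for the work with the signatures found at their corners, and then obtain the missing signatures by a single round of counting. There is no recursion on the dimension and no SAT subroutine, and one estimate gives both the incremental and the total time.

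The counting identity (Lemma~\ref{lem:count}) is that of \cite{BLMPV}, whose total time is better than ours when $k>m$. The procedure for listing unions of clauses was used for monotone CNFs in \cite[Remark 2]{BBCEKM}, and the strategy of letting easy signatures pay for hard ones also comes from that paper. What we add is Lemma~\ref{lem:pair} and its use to connect these ingredients. To our knowledge, the incremental bound for unbounded dimension is new.

\paragraph{Organization}
Section~\ref{sec:unions} contains the two lemmas, and Section~\ref{sec:alg} the algorithm. In Section~\ref{sec:bd} we recover the time bound of \cite{BBCEKM} for all $d\geq2$; this is immediate for $d\geq 3$ and uses the usual 2-SAT backtracking for $d=2$. Section~\ref{sec:conc} concludes the paper.

\section{Unions of clauses}
\label{sec:unions}

A set of literals is \emph{consistent} if it contains no complementary pair. We identify a truth assignment with the set $A$ of literals that it makes \emph{false}. Thus the assignments are the consistent sets of size $n$, and $C_i$ has value $0$ under $A$ if and only if $C_i\subseteq A$.

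For a consistent set $X$, let $\sigma(X)\in\{0,1\}^m$ be the vector whose $i$-th coordinate is $0$ if and only if $C_i\subseteq X$. The signatures of $\Phi$ are the vectors $\sigma(A)$ where $A$ is an assignment.

Let $\cU$ be the family of all consistent sets that are unions of clauses of $\Phi$, including the empty union. Each $U\in\cU$ extends to two assignments $U^+$ and $U^-$, possibly equal: for every variable $x$ with $x,\bar x\notin U$, we add $x$ to get $U^+$, and we add $\bar x$ to get $U^-$.

\begin{lemma}\label{lem:pair}
The map $U\mapsto(\sigma(U^+),\sigma(U^-))$ is injective on $\cU$.
\end{lemma}
\begin{proof}
Since $U=U^+\cap U^-$, the clauses contained in $U$ are exactly those that have value $0$ in both signatures. The union of these clauses is $U$.
\end{proof}

For an assignment $A$, let $u(A)\in\cU$ be the union of the clauses contained in $A$. For $U\in\cU$, let $N(U)$ be the number of assignments $A$ with $u(A)=U$.

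\begin{lemma}\label{lem:count}
The map $\sigma$ is a bijection from $\{U\in\cU\mid N(U)>0\}$ to the set of signatures of $\Phi$. Moreover, every $U\in\cU$ satisfies
\begin{equation}\label{eq:count}
N(U)=2^{n-|U|}-\sum_{W\in\cU,\ W\supsetneq U}N(W).
\end{equation}
\end{lemma}
\begin{proof}
A clause is contained in an assignment $A$ if and only if it is contained in $u(A)$. Hence $\sigma(u(A))=\sigma(A)$. As $\sigma(A)$ in turn determines $u(A)$, the first claim follows. For the same reason, a union of clauses is contained in $A$ if and only if it is contained in $u(A)$. Grouping the $2^{n-|U|}$ assignments $A\supseteq U$ by the value $W=u(A)$ gives \eqref{eq:count}.
\end{proof}

\section{Arbitrary CNFs}
\label{sec:alg}

\begin{theorem}\label{thm:main}
The signatures of any CNF with $m$ clauses and $n$ variables can be generated in incremental polynomial time. The $t$-th signature is output within $O(mnt^2+nt^3)$ time, and the total time is $O(mnk^2+nk^3)$.
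\end{theorem}
\begin{proof}
To \emph{report} a vector means to output it unless it has been output before. The algorithm has two phases.

\begin{description}
\item[Phase 1.] Start with a list $L$ containing only the empty set, and process its members in order. To process $U$, report $\sigma(U^+)$ and $\sigma(U^-)$, and append to $L$ each set $U\cup C_i$, $i=1,\dots,m$, that is consistent and not yet in $L$.

\item[Phase 2.] Start with an empty list $P$. For each $U\in L$, in order of non-increasing size, compute $N(U)$ by \eqref{eq:count}, summing only over the sets $W\supsetneq U$ in $P$. If $N(U)>0$, report $\sigma(U)$ and then add $U$ to $P$.
\end{description}

Every member of $\cU$ can be built by adding one clause at a time, and the intermediate unions are consistent. So Phase 1 ends with $L=\cU$. When Phase 2 reaches $U$, all larger sets $W\in\cU$ with $N(W)>0$ are already in $P$, so $N(U)$ is computed correctly. Phase 1 reports only signatures, and by Lemma~\ref{lem:count} the vectors reported in Phase 2 are exactly the signatures. Hence the algorithm is correct.

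We store sets of literals as bit vectors of length $2n$, and detect repeated sets and signatures with binary tries. An iteration of Phase 1 then takes $O(mn)$ time. Bucket sorting $L$ by size takes $O(n|L|)$ time. An iteration of Phase 2 takes $O(mn+n|P|)$ time, since all the numbers involved lie between $0$ and $2^n$.

Now consider any moment at which exactly $t\geq1$ signatures have been output. By Lemma~\ref{lem:pair}, the completed iterations of Phase 1 have reported distinct ordered pairs of these signatures, so there are at most $t^2$ such iterations. In particular, if Phase 1 is over, then $|L|\leq t^2$, and Phase 2 has at most $t^2$ iterations. By Lemma~\ref{lem:count}, the signatures reported for the members of $P$ are distinct, so $|P|\leq t$. The time spent so far, including the current iteration, is therefore
\[
O\bigl(t^2(mn+nt)\bigr).
\]
Applying this at the $t$-th output and at termination gives the two bounds.
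\end{proof}

For the formula $(x_1\vee x_2)\wedge(\bar x_1\vee\bar x_2)$, Phase 1 lists $\emptyset$, $C_1$, $C_2$ and outputs $(0,1)$ and $(1,0)$. Phase 2 finds $N(C_1)=N(C_2)=1$ and $N(\emptyset)=4-1-1>0$, and outputs the remaining signature $\sigma(\emptyset)=(1,1)$.

\section{CNFs with bounded dimension}
\label{sec:bd}

Theorem~\ref{thm:main} already gives incremental polynomial time in every dimension. We now check the explicit bound of \cite{BBCEKM}.

\begin{corollary}\label{cor:bd}
For $d\geq2$, the signatures of a $d$-CNF can be generated by an incrementally polynomial algorithm with total time $O(m^2nk^{\binom d2})$.
\end{corollary}
\begin{proof}
For $d\geq3$ we have $\binom d2\geq3$, and Theorem~\ref{thm:main} applies.

For $d=2$ we use standard backtracking, as in \cite{BBCEKM}. A binary string $(s_1,\dots,s_i)$ is a prefix of a signature if and only if the clauses $C_j$ with $s_j=1$, together with the negations of all literals of the clauses $C_j$ with $s_j=0$, are simultaneously satisfiable. This is an instance of 2-SAT, which can be solved in linear time \cite{APT}, here $O(m+n)$. A depth-first search that visits only such prefixes makes $O(m)$ tests before each output and after the last one. Its total time is $O(m(m+n)k)=O(m^2nk)$.
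\end{proof}

\begin{remark}
The condition $d\geq2$ is necessary: $\binom12=0$, while $x_1\wedge\dots\wedge x_n$ has $2^n$ signatures. Formulas of dimension $1$ are covered by the case $d=2$. We also note that the last inequality in the proof of Theorem 4 in the arXiv version of \cite{BBCEKM} replaces the exponent $\binom{d-1}2+d=\binom d2+1$ by $\binom d2$. This slip does not affect polynomiality, and Corollary~\ref{cor:bd} shows that the stated bound can be achieved for every $d\geq 2$.
\end{remark}

\section{Conclusions}
\label{sec:conc}

A CNF with $k$ signatures has at most $k^2$ consistent unions of clauses, and any $r$ of these unions directly supply at least $\sqrt r$ signatures. Together with one counting identity, this is enough to generate the signatures of every CNF in incremental polynomial time.

The algorithm stores all the unions, and the time between two of its outputs may be exponential in the input size. Our argument does not decide whether the signatures of an arbitrary CNF can be generated with polynomial delay, or in total polynomial time using only polynomial space.

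\end{document}
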